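# A Direct Proof of the Phase Transitions in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziyin and Ueda showed that weight decay drives a linear network with stochastic neurons through a second-order phase transition if it has one hidden layer, and through a first-order transition if it has more. We give a short, self-contained proof that works in the original weights and needs no effective landscape. For one hidden layer, a single sum-of-squares identity gives the minimal loss. For greater depth, the transition is of first order because a certain ratio attains its maximum. The latter argument also covers ReLU and tanh networks.

---

Weight decay charges a network for the size of its weights. When the charge is high enough, the best network is the one that predicts nothing. Ziyin and Ueda [1] found that the onset of this collapse is a phase transition in the sense of Ehrenfest, with an order determined by the depth. Their proof starts from the classification of all global minima by Ziyin, Li and Meng [2], which is obtained by induction on the depth.

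The simplest derivation we know is that of Chakravarty, Jain, Kourkoulou and Maloney [3]. They minimize the regularizer and the noise penalty over all factorizations of a given linear map, and then analyze the reduced loss by Landau theory. They also classify homogeneous nonlinear networks by comparing powers of the weight scale. Related results concern vector outputs with aligned covariances [4] and stationary points of homogeneous networks [5].

Here we show that the orders of the transitions can be proved without reducing the network. For any width, noise variance and input covariance,

1. we prove the main theorem of [1]:
   - (a) depth $1$ has a second-order transition, by completing a square (Theorem 3);
   - (b) every depth $D\ge2$ has a first-order transition, by the extreme value theorem (Theorem 4);
2. we recover the accompanying results on depth $0$, continuity and infinite depth (Theorems 1, 2 and 5), with one correction: the zeroth-order transition at infinite depth occurs only when the noise vanishes.

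All statements and proofs are in Section A. For completeness, it ends with the effective landscape of [1] (Theorem 6), on which nothing else depends.

## Results

**Formal framework.** Let the data $(x,y)\in\mathbb R^d\times\mathbb R$ have finite second moments, and write
$$A=\mathbb E[xx^T],\qquad c=\mathbb E[xy],\qquad Y=\mathbb E[y^2].$$
A network with $D$ hidden layers of width $d_0$ and weights $w=(U,W^{(1)},\dots,W^{(D)})$ outputs
$$f_w=U^T\mathcal E_DW^{(D)}\cdots\mathcal E_1W^{(1)}x .$$
For $D=0$ this means $f_w=U^Tx$. Each $\mathcal E_i$ is a diagonal noise matrix. The diagonal entries are independent of one another and of the data, with mean $1$ and variance $\sigma^2\ge0$. We put $\kappa=1+\sigma^2/d_0$. The training loss and the free energy are
$$\ell(w,\gamma)=\mathbb E(f_w-y)^2+\gamma\|w\|^2,\qquad L(\gamma)=\inf_w\ell(w,\gamma),$$
where $\|w\|^2$ is the sum of the squares of all weights. We have $0\le L\le Y$. For $\gamma>0$ the infimum is attained, since $\ell$ is continuous and at least $\gamma\|w\|^2$.

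As in [1], a transition at $\gamma^*$ has *order* $n$ if the $n$th derivative of $L$ is the lowest one that is discontinuous there. The network is in the *trivial phase* if $L(\gamma)=Y$, so that $w=0$ is optimal. It is in the *feature learning phase* if $L(\gamma)<Y$. In that phase the order parameter $b=\|U\|/d_0$ is positive at every minimizer.

We measure a network by its *gain* over the zero predictor,
$$G(w):=Y-\mathbb E(f_w-y)^2=2\,U^TW^{(D)}\cdots W^{(1)}c-\mathbb E f_w^2. \tag{1}$$
The two terms on the right are homogeneous polynomials in $w$, of degrees $D+1$ and $2D+2$. If $c=0$, then $G\le0$, so $L\equiv Y$ and there is no transition. We therefore assume $c\neq0$, as is implicit in [1]. The matrix $A$ may be singular, but $c^TAc>0$, because $\|c\|^4=(\mathbb E[y\,c^Tx])^2\le Y\,c^TAc$.

**No-phase-transition theorems.** At depth $0$, the free energy is a rational function without poles in $\gamma>0$. At every finite depth it is an infimum of affine functions of $\gamma$, hence concave, and it cannot jump.

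**Phase transitions in deeper networks.** For $D=1$, the difficulty is that the minimizer depends on $\gamma$ through a polynomial equation of high degree. We avoid this equation by choosing the solution first and the weight decay second. This gives the graph of $L$ as an explicit curve,
$$\gamma=\|z_t\|,\qquad L=Y-\kappa^{-1}t^2\,z_t^TAz_t,\qquad z_t=(I+tA)^{-1}c,\quad t\ge0.$$
Since $\gamma$ moves to first order in $t$ and $L$ to second order, the transition is of second order. The identity behind this curve is a dual certificate of the kind used for the group lasso [6]. Parametrizing by a ridge coefficient is familiar from trust-region methods [7].

For $D\ge2$, we use the fact that a network beats the zero predictor exactly when $G(w)/\|w\|^2>\gamma$. This ratio attains its maximum $\gamma^*$ at a nonzero network. That network ties with the zero network at $\gamma^*$, and the tie forces a corner in $L$. The passage from a penalized problem to a ratio is classical in fractional programming [8]. The dominance of weight decay near the origin, which is where the depth enters, already appears in [1, 2, 3].

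Table 1 lists the steps that are saved.

| Step | Refs. [1, 2] | Ref. [3], linear networks | This proof |
|---|---|---|---|
| Optimal deep weights | classified by induction | found for each end-to-end map | not needed |
| Noise | averaging argument for minimizers | minimized for each end-to-end map | one moment for $D=1$, no computation for $D\ge2$ |
| $D=1$ | series for the minimizer | minimization over directions, then Landau expansion | one identity |
| $D\ge2$ | bounds on nonzero solutions | comparison of powers in the reduced loss | one maximum |

*Table 1: Steps in three derivations of the main theorem.*

## Discussion

The first-order transition has little to do with linearity. It occurs whenever the gain is continuous, bounded above, positive somewhere, and $o(\|w\|^2)$ at the origin. Our proof of the second-order transition does use linearity. Two questions lie beyond these arguments:

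1. For $D\ge2$, which data produce further transitions inside the feature learning phase?
2. For $D=1$, which nonlinear activations admit a comparable sum-of-squares identity?

## A. Main Results

### A.1 Theorem Statements

The first two results exclude transitions. They are Theorems 1 and 2 of [1].

**Theorem 1.** *For $D=0$ and $\gamma>0$, the free energy is smooth in $(\gamma,A,c,Y)$.*

**Theorem 2.** *For every finite $D$, the function $L$ is nondecreasing, concave and continuous on $[0,\infty)$. In particular, it has no zeroth-order transition.*

The next two form the main theorem. They are Theorems 4 and 5 of [1].

**Theorem 3.** *Let $D=1$ and $\gamma^*=\|c\|$. The network is in the feature learning phase for $\gamma<\gamma^*$ and in the trivial phase for $\gamma\ge\gamma^*$. The transition is of second order: $L$ is continuously differentiable near $\gamma^*$ and smooth on either side, with*
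$$L''(\gamma^*-)=-\frac{2\|c\|^2}{\kappa\,c^TAc}<0=L''(\gamma^*+).$$

**Theorem 4.** *Let $D\ge2$. The ratio $G(w)/\|w\|^2$ attains a maximum $\gamma^*>0$ at some $w_*\ne0$. The network is in the feature learning phase for $\gamma<\gamma^*$ and in the trivial phase for $\gamma\ge\gamma^*$. The transition is of first order: $L$ is continuous, and its one-sided derivatives satisfy*
$$L'_-(\gamma^*)\ge\|w_*\|^2>0=L'_+(\gamma^*).$$

The last two correspond to Theorems 6 and 3 of [1]. Neither is used in proving the main theorem.

**Theorem 5.** *Let $L^{(D)}$ be the free energy at depth $D$, with $d_0$ and $\sigma$ fixed. As $D\to\infty$, we have $L^{(D)}(\gamma)\to Y$ for every $\gamma>0$, and $L^{(D)}(0)$ converges to a constant $r$. If $\sigma=0$, then $r<Y$, so the limit has a zeroth-order transition at $\gamma=0$. If $\sigma>0$, then $r=Y$.*

**Theorem 6.** *For $D\ge1$ and $\gamma>0$, we have $L(\gamma)=\min_{b\ge0}\bar\ell(b,\gamma)$, where*
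$$\bar\ell(b,\gamma)=Y-s^D\,c^T(\kappa^Ds^DA+\gamma I)^{-1}c+\gamma Ds,\qquad s=d_0^2b^2.$$

### A.2 Proof of Theorem 1

*Proof.* The loss $Y-2c^TU+U^T(A+\gamma I)U$ has minimum $Y-c^T(A+\gamma I)^{-1}c$. This is smooth because $A+\gamma I$ is positive definite. $\square$

### A.3 Proof of Theorem 2

*Proof.* As a finite-valued infimum of nondecreasing affine functions, $L$ is nondecreasing and concave, hence continuous on $(0,\infty)$. For every $w$ we have $L(0)\le L(0+)\le\ell(w,0)$. Taking the infimum over $w$ gives $L(0+)=L(0)$. $\square$

### A.4 Proof of Theorem 3

*Proof.* Write $W=W^{(1)}$ and $\mathcal E_1=\operatorname{diag}(\epsilon_1,\dots,\epsilon_{d_0})$, so that $f_w=\sum_jU_j\epsilon_j(Wx)_j$. For $t\ge0$, set
$$z=z_t=(I+tA)^{-1}c,\qquad \gamma=\|z\|>0,\qquad g=\frac{t\,z^Tx}{d_0+\sigma^2}\sum_k\epsilon_k .$$
Since $\mathbb E[\epsilon_j\sum_k\epsilon_k]=d_0+\sigma^2$ for every $j$, we have
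$$\mathbb E g^2=\kappa^{-1}t^2z^TAz,\qquad \mathbb E[(y-g)\,\epsilon_jx]=c-tAz=z.$$
The second equation gives $\mathbb E[f_w(y-g)]=U^TWz$. Take expectations in
$$(f_w-y)^2=y^2-g^2+(f_w-g)^2-2f_w(y-g)$$
and add $\gamma\|U\|^2+\gamma\|W\|_F^2$. Because $\|z\|=\gamma$, the result is
$$\ell(w,\gamma)=Y-\mathbb E g^2+\mathbb E(f_w-g)^2+\gamma\,\big\|W-Uz^T/\gamma\big\|_F^2. \tag{2}$$
The last two terms are nonnegative. Both vanish when $W=Uz^T/\gamma$ and $U_j^2=t\gamma/(d_0+\sigma^2)$ for all $j$. Therefore
$$L(\|z_t\|)=Y-\kappa^{-1}t^2\,z_t^TAz_t\qquad(t\ge0). \tag{3}$$

At $t=0$ this reads $L(\gamma^*)=Y$. By monotonicity, $L=Y$ on $[\gamma^*,\infty)$.

The map $t\mapsto\|z_t\|$ is smooth on a two-sided neighborhood of $0$, and its derivative at $0$ is $-c^TAc/\|c\|<0$. It thus has a smooth inverse $t(\gamma)$ near $\gamma^*$, which vanishes at $\gamma^*$ and is positive to the left. By (3), on a left neighborhood of $\gamma^*$ the function $L$ agrees with the smooth function
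$$Y-\kappa^{-1}t(\gamma)^2\,z_{t(\gamma)}^TAz_{t(\gamma)}.$$
At $\gamma^*$ this function has value $Y$, first derivative $0$, and second derivative
$$-2\kappa^{-1}t'(\gamma^*)^2\,c^TAc=-\frac{2\|c\|^2}{\kappa\,c^TAc}<0.$$
Hence $L$ and $L'$ are continuous at $\gamma^*$, while $L''$ jumps. Moreover, $L<Y$ just to the left of $\gamma^*$, and so for all $\gamma<\gamma^*$ by monotonicity. $\square$

**Remark.** The minimizers above have $\|U\|^2=t\gamma/\kappa$, which gives the Landau scaling $b\asymp(\gamma^*-\gamma)^{1/2}$. The jump in $L''$ agrees with [3] and is twice the value printed in [1]. If the two layers have different decay strengths $\gamma_u,\gamma_w>0$, a rescaling $(U,W)\mapsto(\lambda U,W/\lambda)$ makes both equal to $\sqrt{\gamma_u\gamma_w}$. The transition is then at $\sqrt{\gamma_u\gamma_w}=\|c\|$.

### A.5 Proof of Theorem 4

*Proof.* Put $\rho(w)=G(w)/\|w\|^2$ for $w\neq0$, and $\rho(0)=0$. Equation (1) gives three facts.

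- The function $\rho$ is continuous, also at the origin, because $G(w)=O(\|w\|^{D+1})$ there and $D+1>2$.
- We have $\rho(w)\le Y/\|w\|^2$, because $G\le Y$.
- Some $w_0$ has $\rho(w_0)>0$. Indeed, since $c\ne0$, some weights make the term of degree $D+1$ in (1) positive. After scaling these weights down, this term exceeds the one of degree $2D+2$.

The set $\{\rho\ge\rho(w_0)\}$ is therefore compact, and $\rho$ attains a maximum $\gamma^*>0$ at some $w_*\ne0$. Now
$$\ell(w,\gamma)=Y+\big(\gamma-\rho(w)\big)\|w\|^2 .$$
For $\gamma\ge\gamma^*$ this is at least $Y$, so $L(\gamma)=Y$. For $\gamma<\gamma^*$, the choice $w=w_*$ gives
$$L(\gamma)\le Y-(\gamma^*-\gamma)\|w_*\|^2<Y.$$
By Theorem 2, $L$ is continuous and has one-sided derivatives at $\gamma^*$. The right derivative is $0$, and the last inequality shows that the left derivative is at least $\|w_*\|^2$. $\square$

This completes the proof of the main theorem.

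**Remark.** Suppose each hidden unit applies a continuous activation with $|\phi(u)|\le C|u|$, such as ReLU, tanh or swish. Then
$$|f_w|\le C^D\|w\|^{D+1}\,\|x\|\prod_i\|\mathcal E_i\|_F,$$
and the random factor is square integrable by independence. The gain $Y-\mathbb E(f_w-y)^2$ is thus continuous, by dominated convergence, and is $O(\|w\|^{D+1})$ at the origin. So Theorem 4 holds for such a network, with the same proof, whenever some weights have positive gain.

### A.6 Proof of Theorem 5

*Proof.* Let $\gamma>0$ and let $w$ be a minimizer, so that $\|w\|^2\le Y/\gamma$. By (1) and the AM–GM inequality,
$$0\le Y-L^{(D)}(\gamma)\le G(w)\le2\|c\|\,\|U\|\prod_i\|W^{(i)}\|_F\le2\|c\|\left(\frac{Y}{(D+1)\gamma}\right)^{(D+1)/2}\longrightarrow0.$$

Now let $\gamma=0$. If $\sigma=0$, the networks of each depth represent exactly the linear functions of $x$. Hence $L^{(D)}(0)=\min_v\mathbb E(v^Tx-y)^2$ for all $D$, and this is less than $Y$ because $c\ne0$.

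For general $\sigma$, condition on the data and on the noise in all layers but one. The output then has the form $\sum_j\epsilon_jp_j$ with fixed $p_j$. By the Cauchy–Schwarz inequality, its conditional second moment satisfies
$$\Big(\sum_jp_j\Big)^2+\sigma^2\sum_jp_j^2\ \ge\ \kappa\Big(\sum_jp_j\Big)^2.$$
Here $\sum_jp_j$ is the output with the noise of that layer removed. Removing the noise one layer at a time, and writing $v^T=U^TW^{(D)}\cdots W^{(1)}$, we obtain
$$\mathbb E f_w^2\ge\kappa^D\,v^TAv. \tag{4}$$
For dropout, this bound is due to Mianjy and Arora [9]. It gives
$$G(w)\le\mathbb E\big[2y\,v^Tx-\kappa^D(v^Tx)^2\big]\le\kappa^{-D}Y.$$
If $\sigma>0$, then $\kappa>1$, and so $L^{(D)}(0)\to Y$. $\square$

**Remark.** This confirms the limit stated in Theorem 6 of [1]. The further assertion there that $r\ne Y$ in general fails for fixed $\sigma>0$: the strict inequality $L^{(D)}(0)<Y$ holds at each depth but is lost in the limit.

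### A.7 Proof of Theorem 6

*Proof.* This is the reduction of [3], written in the variable of [1]. Given $w$, let $v$ be as in (4), and define $s\ge0$ by $Ds=\|w\|^2-\|W^{(1)}\|_F^2$. The AM–GM inequality gives $\|v\|\le s^{D/2}\|W^{(1)}\|_F$, so $v=s^{D/2}a$ for some $a$ with $\|a\|\le\|W^{(1)}\|_F$. By (1) and (4),
$$\ell(w,\gamma)\ge Y-2s^{D/2}c^Ta+a^T(\kappa^Ds^DA+\gamma I)a+\gamma Ds. \tag{5}$$

Conversely, given any $s\ge0$ and $a\in\mathbb R^d$, put $e=(1,\dots,1)^T/\sqrt{d_0}$ and choose
$$U=\sqrt s\,e,\qquad W^{(i)}=\sqrt s\,ee^T\quad(2\le i\le D),\qquad W^{(1)}=ea^T.$$
Then $f_w=s^{D/2}a^Tx\prod_ie^T\mathcal E_ie$. The factors $e^T\mathcal E_ie$ are independent, with mean $1$ and second moment $\kappa$. So equality holds in (5), and $s=\|U\|^2=d_0^2b^2$. Thus $L(\gamma)$ is the minimum of the right side of (5) over $s$ and $a$, and minimizing over $a$ gives $\bar\ell(b,\gamma)$. $\square$
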